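\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Ker}{\operatorname{Kersize}}
\newcommand{\bKer}{\overline{\operatorname{Kersize}}}

\title{Optimal Constants in Kernel-Size Accuracy Bounds\\ for Regression in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottschling, Gawlikowski and Caprio proved that the best achievable empirical root-$p$ error on a constructed dataset lies between $1/2$ and $1$ times the average kernel size. Over all metric target spaces these constants are optimal. We improve both, for $p>1$, in every normed target space that their theorem admits, using only its dimension $d$. For the root-mean-squared error, with the kernel size normalized over all pairs, the optimal constants are exactly $\frac12(1-2^{-d})^{-1/2}$ and $\sqrt{d/(d+1)}$, and the arithmetic mean of each feasible set satisfies the upper bound. We determine the optimal lower constant for all $p$ and $d$. For $p\ge2$ the optimal upper constant is $\min\{2,(1+1/d)^{p-1}\}^{-1/p}$, except possibly on a bounded set of pairs $(p,d)$. For $1<p<2$ a different law holds, which we determine to first order in $1/d$.
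\end{abstract}

\section{Introduction}

We work in the framework of Gottschling, Gawlikowski and Caprio \cite{GGC}. The task is to infer a target in a metric space $(\mathcal Y,d_{\mathcal Y})$ from an input in a pseudo-metric space $(\mathcal M_2,d_{\mathcal X})$. Ambiguity is recorded by a \emph{constructed dataset}
\begin{equation}\label{eq:data}
\mathcal D_{M'}=\{(y_{k,n},x_k):1\le k\le K,\ 1\le n\le N(k)\},\qquad M'=\sum_{k=1}^K N(k),
\end{equation}
in which each anchor $x_k$ carries a nonempty multiset $\{y_{k,n}\}_n$ of targets, its \emph{feasible set}. Algorithm~1 of \cite{GGC} produces such datasets from noise thresholds. Our results hold for any dataset of the form \eqref{eq:data}.

\noindent The \textbf{empirical error} of a regressor $\phi:\mathcal M_2\rightrightarrows\mathcal Y$ with nonempty values, and the \textbf{best achievable error}, are
\[
\mathcal L(\mathcal D_{M'},\phi,p)=\Big(\frac1{M'}\sum_{k,n}\sup_{z\in\phi(x_k)}d_{\mathcal Y}(y_{k,n},z)^p\Big)^{1/p},
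\qquad R_*=\inf_\phi\mathcal L(\mathcal D_{M'},\phi,p).
\]

\begin{definition}[Average kernel size \cite{GGC}]
For $p\in[1,\infty)$,
\[
\Ker_p=\Big(\frac1{M'}\sum_{k:\,N(k)>1}\frac1{N(k)-1}\sum_{n,n'=1}^{N(k)}d_{\mathcal Y}(y_{k,n},y_{k,n'})^p\Big)^{1/p}.
\]
\end{definition}

\noindent Call the anchors \emph{separated} if $d_{\mathcal X}(x_k,x_{k'})>0$ for $k\ne k'$. For separated anchors and a target space with the Heine--Borel property, the main theorem of \cite{GGC} (Theorem~2.9 there) gives
\begin{equation}\label{eq:old}
\tfrac12\Ker_p\le R_*\le\Ker_p .
\end{equation}
Its authors note that this interval need not be sharp under additional assumptions. We study the standard case in which the loss comes from a norm. A normed space has the Heine--Borel property exactly when it is finite-dimensional, so the question is which constants are correct in dimension $d$.

\subsection{Challenges}

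\noindent\textbf{(i) No inner product.} For Euclidean squared loss, $R_*$ is given by a variance identity. Transferring this identity to a general norm by John's theorem costs a factor $\sqrt d$, which cancels the gain already for $d=2$.

\noindent\textbf{(ii) No uniform convexity.} Interpolation gives sharp constants in $L_q$, but these degenerate to the constants in \eqref{eq:old} as $q\to1$ or $q\to\infty$. A bound for all norms has to use the dimension itself.

\noindent\textbf{(iii) Targets at different scales.} The kernel size controls only a moment of the distances. Rare, distant targets therefore compete with symmetric configurations, and for large $p$ they become extremal.

\subsection{Contributions}

\noindent We determine \emph{both optimal constants for the root-mean-squared error} (RMSE) in every dimension. The upper bound holds for an explicit regressor that needs no optimization (Corollary~\ref{cor:rmse} and Table~\ref{tab:comparison}).

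\smallskip
\noindent We determine the \emph{optimal upper constant for $p\ge2$} outside a bounded set of pairs $(p,d)$, and hence for every $p\ge2$ in all but finitely many dimensions. The extremal configuration changes at $(1+1/d)^{p-1}=2$ (Theorem~\ref{thm:main}(a)).

\smallskip
\noindent We give \emph{explicit improved upper constants for all $p>1$ and all $d$}. For $p<2$ they are optimal to first order in $1/d$ (Theorem~\ref{thm:main}(b),(c)).

\smallskip
\noindent We determine the \emph{optimal lower constant for all $p$ and $d$}, and deduce larger generalization gaps (Theorem~\ref{thm:main}(d) and Corollary~\ref{cor:gap}).

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Result}&\textbf{Target space}&\textbf{Lower constant}&\textbf{Upper constant}\\
\midrule
\cite{GGC,GIGS,Schoetz}&metric&$1/2$&$1$\\
\cite{NO}&$L_q$&--&$2^{-\min\{1/q,\,1-1/q\}}$\\
\textbf{This paper}&any norm on $\mathbb R^d$&$\frac12(1-2^{-d})^{-1/2}$&$\sqrt{d/(d+1)}$\\
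\bottomrule
\end{tabular}
\caption{Constants for $p=2$ in the limit of large feasible sets.}\label{tab:comparison}
\end{table}

\subsection{Relation to previous work}

\noindent\textbf{Kernel sizes and Fr\'echet variances.} The interval \eqref{eq:old} was obtained earlier for inverse problems in \cite{GIGS}. Its distributional form appears in Sch\"otz \cite[Lemma~2.3 and Remark~B.9]{Schoetz}, with examples showing that both constants are sharp among metric spaces. For zero--one loss the comparison goes back to Cover and Hart \cite{CH}.

\noindent\textbf{Moment inequalities in Banach spaces.} The closest work on the upper constant is that of Naor and Oleszkiewicz \cite{NO}. They study the best $j$ in $j\,\E\|Y-\E Y\|^p\le\E\|Y-Y'\|^p$ for i.i.d.\ $Y,Y'$, and compute it in $L_q$ by interpolation; see \cite{WW} for earlier inequalities of this type. Their constants are dimension-free and include our case $d=1$. In $L_1$ they give $j=1$.

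\noindent\textbf{Finite-dimensional geometry.} Bohnenblust \cite{Boh} proved that the circumradius of a set in a $d$-dimensional normed space is at most $d/(d+1)$ times its diameter. Lim and McCann \cite{LM} bound Euclidean centered moments under a diameter constraint. The closest work on the lower constant is that of Lakos \cite{Lakos}. For laws on the unit ball he proved $\E\|Y-Y'\|\le2(1-2^{-d}f(d))$, with $f(d)$ of order $1/(d^2\log d)$, and proposed the vertices of the cube as the extremal case. These results assume a uniform bound on distances, whereas \eqref{eq:old} compares two moments.

\noindent\textbf{Positioning of the present work.} To our knowledge, the constants below are new for $d\ge2$. The proofs use three classical ideas: the trace--rank inequality \cite{Welch,Alon}, optimization over weights as in Motzkin and Straus \cite{MS}, and the volume argument of Danzer and Gr\"unbaum \cite{DG}, which we use in an $L_2$ form.

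\subsection{Outlook and impact}

The new bounds use the same pairwise distances as \eqref{eq:old} and have the same computational cost. They cover losses such as total variation and the maximum norm, for which dimension-free methods give no gain. The improvement is largest for targets of low dimension.

\subsection{Outline}

Section~\ref{sec:main} states the results and Section~\ref{sec:app} gives examples. Sections~\ref{sec:disc}--\ref{sec:concl} discuss the bounds and the cases left open. All proofs are in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

\begin{assumption}[Normed targets]\label{as:norm}
The target space $\mathcal Y$ is a convex subset of a real normed space $\mathcal E$ of dimension $d\ge1$, and $d_{\mathcal Y}(y,y')=\|y-y'\|$.
\end{assumption}

\noindent Sharp constants are simplest when the average includes the diagonal pairs, so we set
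\[
\bKer_p=\Big(\frac1{M'}\sum_{k=1}^K\frac1{N(k)}\sum_{n,n'=1}^{N(k)}\|y_{k,n}-y_{k,n'}\|^p\Big)^{1/p}.
\]
If every feasible set with more than one element has at least $N$ elements, then
\begin{equation}\label{eq:normalization}
(1-1/N)^{1/p}\Ker_p\le\bKer_p\le\Ker_p .
\end{equation}
Let $A_{p,d}$ be the largest and $B_{p,d}$ the smallest constant such that
\begin{equation}\label{eq:new}
B_{p,d}^{-1/p}\,\bKer_p\le R_*\le A_{p,d}^{-1/p}\,\bKer_p
\end{equation}
holds for every $\mathcal Y$ satisfying Assumption~\ref{as:norm} and every dataset \eqref{eq:data} with separated anchors. The general metric bounds correspond to $A_{p,d}\ge1$ and $B_{p,d}\le2^p$.

\subsection{Dataset-level accuracy bounds}

\begin{theorem}[Optimal accuracy bounds]\label{thm:main}
There is an absolute constant $p_0$ such that the following hold for every $d\ge1$.
\begin{enumerate}
\item[(a)] Let $p\ge2$. Then
\begin{equation}\label{eq:A}
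A_{p,d}=\min\Big\{2,\Big(1+\frac1d\Big)^{p-1}\Big\}
\end{equation}
whenever $p=2$, or $d\ge2p+\sqrt{8p}$, or $p\ge p_0$, or $p\ge2d$. In the first three cases, the upper bound in \eqref{eq:new} holds for the error of any regressor that predicts the arithmetic mean of each feasible set.
\item[(b)] For every $p\ge2$,
\[
\min\Big\{2,1+\frac p{2d}\Big\}\le A_{p,d}\le\min\Big\{2,\Big(1+\frac1d\Big)^{p-1}\Big\}.
\]
\item[(c)] For $1\le p<2$,
\[
1+\frac{p(p-1)}{2(d+3)}\le A_{p,d}\le1+\frac{p(p-1)}{2d}\Big(1+\frac3d\Big).
\]
\item[(d)] For $p\ge2$ we have $B_{p,d}=2^p(1-2^{-d})$. For $1\le p<2$,
\begin{equation}\label{eq:B}
B_{p,d}=\sup\frac{(1-2^{-d})\,\E(a+b)^p+2^{-d}\,\E|a-b|^p}{\E a^p}\le2^p(1-2^{-d})^{p-1},
\end{equation}
where the supremum is over i.i.d.\ finitely supported random variables $a,b\ge0$ with $\E a^p>0$. For every $p$, the constant $B_{p,d}$ is already optimal in $\ell_\infty^d$.
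\end{enumerate}
The lower bound in \eqref{eq:new} does not need separated anchors. The upper bound is always satisfied by a single-valued Lipschitz regressor.
\end{theorem}

\noindent In particular, \eqref{eq:A} holds for all $p\ge2$ once $d\ge2p_0+\sqrt{8p_0}$. For the RMSE the answer is complete in every dimension.

\begin{corollary}[Optimal RMSE interval]\label{cor:rmse}
Under Assumption~\ref{as:norm}, let the anchors be separated and let $\phi_{\rm mean}(x_k)=\frac1{N(k)}\sum_ny_{k,n}$. Then, for $p=2$,
\[
\frac{\bKer_2}{2\sqrt{1-2^{-d}}}\le R_*\le\mathcal L(\mathcal D_{M'},\phi_{\rm mean},2)\le\sqrt{\frac d{d+1}}\;\bKer_2 ,
\]
and neither constant can be improved.
\end{corollary}

\begin{remark}[Comparison with the original normalization]
By \eqref{eq:normalization}, the upper bound holds with $\Ker_p$ in place of $\bKer_p$. Its constant is smaller than $1$ for every $p>1$. It remains optimal, since repeating all targets many times leaves $R_*$ and $\bKer_p$ unchanged and makes $\Ker_p$ tend to $\bKer_p$.

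For $p\ge2$, the lower bound improves on $\frac12\Ker_p$ as soon as $N>2^d$ in \eqref{eq:normalization}. This threshold is exact: any $N\le2^d$ distinct vertices of the cube in $\mathcal Y=\ell_\infty^d$ give $R_*=\frac12\Ker_p$.
\end{remark}

\begin{remark}[Level of generality]
The predictions used for the upper bound lie in the convex hulls of the feasible sets. That bound therefore holds in every normed space, without the Heine--Borel property, if $d$ bounds the affine dimensions of the feasible sets. Both bounds in \eqref{eq:new} also hold for any metric space isometric to a $1$-Lipschitz retract of a convex subset of $\mathcal E$, because retracting a prediction does not increase its error.
\end{remark}

\subsection{Generalization gaps}

Let $X$ take values in a standard Borel space, and let $Y$ take values in $\mathcal E$ with $\E\|Y\|^p<\infty$. Let $\mu$ be their joint law, and let $Y'$ be a conditionally independent copy of $Y$ given $X$. The distributional kernel size of \cite{GGC} is $\Ker(\mathcal D_\mu,p)=(\E\|Y-Y'\|^p)^{1/p}$. The next result sharpens the constant $1/2$ in the generalization bound of that paper.

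\begin{corollary}[Distribution-level bounds]\label{cor:gap}
Every measurable $\mathcal E$-valued regressor $\phi$ satisfies
\[
(\E\|Y-\phi(X)\|^p)^{1/p}\ge B_{p,d}^{-1/p}\Ker(\mathcal D_\mu,p).
\]
Hence a training error of at most $\eta$ forces a generalization gap of at least $B_{p,d}^{-1/p}\Ker(\mathcal D_\mu,p)-\eta$. Moreover, the RMSE of $\E[Y\mid X]$ is at most $\sqrt{d/(d+1)}\,\Ker(\mathcal D_\mu,2)$.
\end{corollary}

\section{Applications}\label{sec:app}

\noindent\textbf{Multi-output regression.} Table~\ref{tab:values} evaluates Corollary~\ref{cor:rmse}. For two outputs and any norm, the ratio between the endpoints of the interval drops from $2$ to $\sqrt2$.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccccc}
\toprule
$d$&1&2&3&4&10&$\to\infty$\\
\midrule
Lower constant&0.707&0.577&0.535&0.516&0.500&$1/2$\\
Upper constant&0.707&0.816&0.866&0.894&0.953&$1$\\
Ratio&1&1.414&1.620&1.732&1.906&$2$\\
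\bottomrule
\end{tabular}
\caption{Optimal RMSE constants, rounded to three decimals.}\label{tab:values}
\end{table}

\noindent\textbf{Soft labels.} The probability simplex on $C$ classes with the metric $\frac12\|y-y'\|_1$ satisfies Assumption~\ref{as:norm}, after a translation, with $d=C-1$. Averaging the soft labels in each feasible set therefore gives an RMSE of at most $\sqrt{1-1/C}\;\bKer_2$. Equality holds when each feasible set contains every one-hot label once.

\section{Discussion}\label{sec:disc}

\noindent\textbf{Extremal feasible sets.} Where \eqref{eq:A} holds and $(1+1/d)^{p-1}\le2$, the vertices of a simplex are extremal for the upper bound. Beyond this threshold, the constant is approached by one common target together with a rare outlier. Formula \eqref{eq:A} is also correct at $p=1$, but it fails for $1<p<2$ and large $d$. There the simplex gives $1+(p-1)/d$ to first order, while the true value is $1+p(p-1)/(2d)$ to first order.

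\noindent\textbf{Worst-case error.} Corollary~\ref{cor:rmse} contains Bohnenblust's theorem. For $d+1$ points with circumradius $r$, the minimax theorem gives a law on them with $\min_z\E\|Y-z\|^2=r^2$, and every such law has $\E\|Y-Y'\|^2\le\frac d{d+1}\operatorname{diam}^2$. Thus $r\le\frac d{d+1}\operatorname{diam}$, and Helly's theorem extends this to bounded sets.

\section{Limitations \& Future Work}

First, we do not prove \eqref{eq:A} in the bounded region $2<p<p_0$, $p/2<d<2p+\sqrt{8p}$, where part (b) applies instead. We have not computed $p_0$.

\noindent Second, for $1<p<2$ and $d\ge2$, the constant $A_{p,d}$ is determined only up to $O(d^{-2})$.

\noindent Third, at $p=1$ the constants $1/2$ and $1$ remain optimal in every dimension. For each fixed $p$ they also reappear as $d\to\infty$, so no dimension-free improvement is possible even among norms.

\section{Conclusion}\label{sec:concl}

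For $p>1$, the dimension of a normed target space suffices to narrow the kernel-size interval. For fixed $p$, the optimal gain is of order $1/d$ in the upper constant and of order $2^{-d}$ in the lower constant. For the RMSE both constants are exact in every dimension.

\section{Proofs}\label{sec:proofs}

We begin with a reduction to one feasible set and two lemmas on kernels.

\medskip
\noindent\textbf{Reduction.} Let $Y$ be a nonconstant, finitely supported random vector in $\mathcal E$, and let $Y'$ be an independent copy. Let $\Omega$ be the convex hull of the support, and put
\[
V=\E\|Y-Y'\|^p,\qquad R=\min_{z\in\Omega}\E\|Y-z\|^p .
\]
If $V_k$ is the value of $V$ for the empirical law of the $k$-th feasible set, then $\bKer_p^{\,p}=\sum_k\frac{N(k)}{M'}V_k$. An inequality $V\le B\,\E\|Y-z\|^p$, valid for all $Y$ and $z$, therefore gives the lower bound in \eqref{eq:new} with constant $B$: apply it to any $z_k\in\phi(x_k)$ and sum over $k$.

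Likewise, an inequality $V\ge AR$ gives points $z_k\in\mathcal Y$ whose error satisfies the upper bound with constant $A$. They are interpolated by the Lipschitz regressor
\[
\phi(x)=z_1+\sum_k\big(1-d_{\mathcal X}(x,x_k)/r\big)_+(z_k-z_1),\qquad r=\tfrac12\min_{k\ne k'}d_{\mathcal X}(x_k,x_{k'}),
\]
with $r=1$ if $K=1$. At most one summand is nonzero, so $\phi$ takes values in $\mathcal Y$.

Conversely, every law with rational weights is the empirical law of a feasible set. By continuity in the weights, arbitrary finitely supported laws may be used to prove sharpness.

\medskip
\noindent\textbf{Notation.} Write $a=\|Y\|$, $b=\|Y'\|$, $D=\|Y-Y'\|$ and $P=(a^p+b^p)/2$. When $0$ is not in the support, choose for each support point $y$ a linear functional $u_y$ of norm one with $u_y(y)=\|y\|$, and set
\[
s=\frac{u_Y(Y')}b,\qquad s'=\frac{u_{Y'}(Y)}a,\qquad W=a-bs,\qquad W'=b-as'.
\]
Since $W=u_Y(Y-Y')$ and $|s|,|s'|\le1$,
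\begin{equation}\label{eq:W}
a-b\le W,\qquad b-a\le W',\qquad |W|,\,|W'|\le D\le a+b .
\end{equation}

A \emph{kernel} is a real function of a pair of support points, viewed as a matrix or as a function of $(Y,Y')$. Positive semidefinite kernels have nonnegative mean, and their pointwise products are positive semidefinite by Schur's theorem.

The \emph{index} of a symmetric kernel is its number of positive eigenvalues. The symmetric part of a kernel of rank at most $n$ has index at most $n$, because its quadratic form vanishes on a subspace of codimension at most $n$. The kernel $s$ has rank at most $d$, unit diagonal and transpose $s'$. For a function $\omega$ on the support, we abbreviate $\omega=\omega(Y)$ and $\omega'=\omega(Y')$.

\begin{lemma}[Trace--rank inequality]\label{lem:rank}
Let $G$ be a symmetric kernel with nonnegative diagonal and index at most $n$. For every $\omega\ge0$,
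\[
\E[\omega\omega'G^2]\ge\tfrac1n\big(\E[\omega\,G(Y,Y)]\big)^2 .
\]
\end{lemma}

\begin{proof}
Put $\pi_i=\omega(y_i)\mathbb P(Y=y_i)$. The matrix $(\sqrt{\pi_i\pi_j}\,G_{ij})$ has at most $n$ positive eigenvalues. Its trace is nonnegative and at most their sum. By Cauchy--Schwarz, its squared trace is at most $n$ times its squared Frobenius norm.
\end{proof}

\noindent For $p<2$ we need to add a cubic term, although that term may have negative mean.

\begin{lemma}[Cubic trace--rank inequality]\label{lem:cubic}
Let $\sigma$ be a symmetric kernel with values in $[-1,1]$, unit diagonal and index at most $n$. For $0\le\lambda\le1/3$ and every $\omega\ge0$,
\[
\E[\omega\omega'(\sigma^2+\lambda\sigma^3)]\ge\tfrac1n(\E\omega)^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi$ minimize $\sum_{i,j}\pi_i\pi_j(\sigma_{ij}^2+\lambda\sigma_{ij}^3)$ among probability vectors, with minimum $\theta$. We must show $\theta\ge1/n$. Delete the indices with $\pi_i=0$, which does not increase the index. The Lagrange condition gives $\sum_j\pi_j(\sigma_{ij}^2+\lambda\sigma_{ij}^3)=\theta$ for all $i$. Hence
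\[
Q_i:=\sum_j\pi_j\sigma_{ij}^2\le\tfrac32\theta .
\]

Split $\sigma=\sigma^+-\sigma^-$ according to the signs of its eigenvalues as an integral operator on $L_2(\pi)$. Both parts are positive semidefinite, and orthogonality of the eigenfunctions gives $Q_i=\sum_j\pi_j\big((\sigma^+_{ij})^2+(\sigma^-_{ij})^2\big)$. Put $\tau=\sum_i\pi_i\sigma^-_{ii}\ge0$. The positive eigenvalues sum to $1+\tau$, so $\sum_i\pi_iQ_i\ge(1+\tau)^2/n$.

In the pointwise identity
\[
\sigma^3=(\sigma^+)^3+3\sigma^+(\sigma^-)^2-\big(3(\sigma^+)^2+(\sigma^-)^2\big)\sigma^-,
\]
the first two terms are positive semidefinite. Using $\sigma^-_{ij}\le(\sigma^-_{ii}+\sigma^-_{jj})/2$ and symmetry in the third gives
\[
\sum_{i,j}\pi_i\pi_j\sigma_{ij}^3\ge-3\sum_i\pi_iQ_i\sigma^-_{ii}\ge-\tfrac92\theta\tau .
\]
Therefore $\theta\ge(1+\tau)^2/n-\frac32\theta\tau$. Since $(1+\tau)^2\ge1+\frac32\tau$, we obtain $\theta\ge1/n$.
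\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
\textbf{Step 1: Extremal examples.} Let $Y$ be uniform on $e_1,\dots,e_{d+1}$, in their $d$-dimensional affine hull with the distance $\frac12\|y-y'\|_1$. Then $V=d/(d+1)$. By convexity and symmetry the barycenter is optimal, so $R=(d/(d+1))^p$ and $V/R=(1+1/d)^{p-1}$.

Next, let $Y$ equal a unit vector $v$ with probability $t$, and $0$ otherwise. Then $V=2t(1-t)$ and $R\le t$. An optimal center $rv$ has $(1-t)r^p\le t$ and $R\ge t(1-r)^p$, so $V/R\to2$ as $t\to0$.

Thus $A_{p,d}$ is at most the right-hand side of \eqref{eq:A} for all $p$. The case $p\ge2d$ now follows from the lower bound in (b), which is proved independently below.

For the other three cases we take the mean as the center and translate so that $\E Y=0$. We may assume that no support point equals the mean, by moving such a point slightly and passing to the limit. For every function $f$,
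\begin{equation}\label{eq:meanzero}
\E[f(a)\,bs]=\E[f(b)\,as']=0 .
\end{equation}

\medskip
\noindent\textbf{Step 2: The case $p=2$.} For $d=1$ we have $V=2\E a^2$, so let $d\ge2$. Put $\overline W=(W+W')/2$ and $h=(W-W')/2$. By \eqref{eq:W}, $\overline W\ge0$, $D\ge\overline W+|h|$ and $D\ge|a-b|$. Hence
\[
D^2-\overline W^2=(D-\overline W)(D+\overline W)\ge(a-b)h .
\]
The kernel $G=(bs+as')/2=(a+b)/2-\overline W$ has index at most $d$ and diagonal $a$. Expanding squares gives
\[
D^2\ge\overline W^2+(a-b)h=\frac{a^2+b^2}2-ab(s+s')+G^2+\frac{(a-b)^2}4 .
\]
By \eqref{eq:meanzero} and Lemma~\ref{lem:rank},
\[
V\ge\E a^2+\frac{(\E a)^2}d+\frac{\operatorname{Var}(a)}2\ge\Big(1+\frac1d\Big)\E a^2 .
\]

\medskip
\noindent\textbf{Step 3: A reformulation for $p>2$.} For $0<\epsilon<1$ define
\[
m=\Big(\frac{a^{p-1}+b^{p-1}}2\Big)^{1/(p-1)},\qquad w=\frac{1-\epsilon}2\big(a^{p-1}W+b^{p-1}W'\big),
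\]
\[
\Lambda=P+\frac{(1-\epsilon)^pD^p-pw}{p-1}.
\]
By \eqref{eq:W}, $0\le w\le(1-\epsilon)m^{p-1}D$. By \eqref{eq:meanzero}, $\E w=(1-\epsilon)\E a^p$. Consequently
\begin{equation}\label{eq:goal}
\E[\Lambda-\epsilon P]\ge0\quad\Longleftrightarrow\quad V\ge(1-\epsilon)^{1-p}\,\E a^p .
\end{equation}

\medskip
\noindent\textbf{Step 4: The case $d\ge2p+\sqrt{8p}$.} Take $\epsilon=1/(d+1)$, so that $\epsilon(1+\sqrt{2p})^2\le1$. In this step put $\xi=w/P$ and $h=a^pb^p/P^2\in(0,1]$. Bernoulli's inequality gives
\[
(1-\epsilon)^pD^p\ge w\,(w/m^p)^{p-1}\ge w\big(2-p+(p-1)w/m^p\big),
\]
and so $\Lambda/P\ge(1-\xi)^2+(P/m^p-1)\xi^2$.

Write $a^p=P(1+t)$, $b^p=P(1-t)$ and $r=1-1/p$, so that $t^2=1-h$. The coefficients $\binom r{2j}$ are negative for $j\ge1$, so
\[
(m^p/P)^r=\frac{(1+t)^r+(1-t)^r}2\le1-\frac{r(1-r)}2t^2 .
\]
Raising to the power $-1/r$ yields $P/m^p\ge1+(1-h)/(2p)$.

Let $\theta=(2p)^{-1/2}$ and $\eta=1-\theta+\theta h$. Then $1-\eta=\theta(1-h)$ and $1-\eta h=(1-h)(1+\theta h)$. Therefore
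\begin{align*}
\frac{\Lambda-\epsilon P}P-\eta\big((1-\xi)^2-\epsilon h\big)
&\ge(1-h)\Big[\theta(1-\xi)^2+\frac{\xi^2}{2p}-\epsilon(1+\theta)\Big]\\
&\ge(1-h)\Big[\frac1{2p+1/\theta}-\epsilon(1+\theta)\Big]\ge0,
\end{align*}
because $(2p+1/\theta)(1+\theta)=(1+\sqrt{2p})^2$. With $G=P-w$, this says
\begin{equation}\label{eq:larged}
\Lambda-\epsilon P\ge\frac\eta P\,\big(G^2-\epsilon a^pb^p\big).
\end{equation}

The kernel $G$ is the symmetric part of $\epsilon a^p+(1-\epsilon)a^{p-1}bs$. It has index at most $d+1$ and diagonal $a^p$, so Lemma~\ref{lem:rank} gives $\E[\omega\omega'(G^2-\epsilon a^pb^p)]\ge0$ for all $\omega\ge0$. Moreover $\eta/P$ is a nonnegative mixture of products $\omega\omega'$, since
\[
\frac1P=2\int_0^\infty e^{-\tau a^p}e^{-\tau b^p}\,d\tau,\qquad
\frac hP=4\int_0^\infty\tau^2\,a^pe^{-\tau a^p}\,b^pe^{-\tau b^p}\,d\tau .
\]
The right-hand side of \eqref{eq:larged} thus has nonnegative mean, and \eqref{eq:goal} gives $V\ge(1+1/d)^{p-1}\E a^p$.

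\medskip
\noindent\textbf{Step 5: The case $p\ge p_0$, reduction to a scalar inequality.} Put
\[
\delta=\frac1{p-1},\qquad\epsilon_*=1-2^{-\delta}\in[\delta/2,\delta],\qquad\epsilon=\min\Big\{\frac1{d+1},\epsilon_*\Big\}.
\]
Then $(1-\epsilon)^{1-p}$ is the right-hand side of \eqref{eq:A}. In Steps 5--7, the constants $c,C>0$ and those implied by $O(\cdot)$ are absolute. We assume that $\delta\le1/4$ is below a sufficiently small absolute constant, and this defines $p_0$.

Let $G$ now be the symmetric part of $\epsilon(ab)^{p/4}+(1-\epsilon)a^{p/2-1}bs$. It has index at most $d+1$ and diagonal $a^{p/2}$, so $\E G^2\ge\epsilon\,\E(ab)^{p/2}$ by Lemma~\ref{lem:rank}. By \eqref{eq:goal}, it suffices to prove pointwise that
\begin{equation}\label{eq:largep}
\Lambda-\epsilon P+\epsilon(ab)^{p/2}\ge G^2 .
\end{equation}
This inequality is symmetric and homogeneous. We may therefore take $a=e^{\delta t}$ and $b=e^{-\delta t}$ with $t\ge0$, so that $m=\cosh^\delta t\in[1,a]$. Set
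\[
\xi=\frac{(1-\epsilon)W}m,\quad\xi'=\frac{(1-\epsilon)W'}m,\quad Z=ma^{p/2-1}(1-\xi),\quad Z'=mb^{p/2-1}(1-\xi'),
\]
and $S=(Z+Z')/2$. Note that $\xi\ge0$ by \eqref{eq:W}.

Let $\beta(x)=1+(|x|^p-px)/(p-1)\ge0$. Taylor's formula at $1$ gives $\beta(x)=(1-x)^2\psi(x)$, where
\[
\psi(x)=p\int_0^1(1-\tau)\,|1-\tau+\tau x|^{p-2}\,d\tau .
\]
The function $\psi$ is convex since $p\ge3$. From $\beta(0)=1$ and $\beta'(0)=-1-\delta$ we get $\psi(0)=1$ and $\psi'(0)=1-\delta$. Hence
\begin{equation}\label{eq:psi}
\psi(x)\ge\max\{0,\,1+(1-\delta)x\}\qquad(x\in\mathbb R).
\end{equation}

By \eqref{eq:W}, $(1-\epsilon)^pD^p\ge\frac m2(a^{p-1}|\xi|^p+b^{p-1}|\xi'|^p)$. This gives $\Lambda\ge P-m^p+T$, where
\[
T=\frac m2\big(a^{p-1}\beta(\xi)+b^{p-1}\beta(\xi')\big)=\frac12\Big(\frac am\psi(\xi)Z^2+\frac bm\psi(\xi')Z'^2\Big).
\]
The left-hand side of \eqref{eq:largep} is therefore at least $\Delta+T$, and $G=\kappa+S$, with
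\begin{align*}
\Delta&=\epsilon+(1-\epsilon)\cosh\big((1+\delta)t\big)-\cosh^{1+\delta}t,\\
\kappa&=\epsilon+(1-\epsilon)\cosh\frac{(1+\delta)t}2-\cosh^\delta t\,\cosh\frac{(1-\delta)t}2 .
\end{align*}
It remains to show
\begin{equation}\label{eq:scalar}
(\kappa+S)^2\le\Delta+T .
\end{equation}

\medskip
\noindent\textbf{Step 6: Estimates for $\Delta$ and $\kappa$.} With $\ell=\min\{t,1\}$, we claim that
\begin{equation}\label{eq:est}
\Delta\ge c\,\delta\ell^2,\qquad\kappa^2\le C\delta\ell^2\Delta .
\end{equation}
Let $\Delta_*$ and $\kappa_*$ be the values at $\epsilon=\epsilon_*$. For $t\ge1$, insert $\cosh^\delta t=2^{-\delta}e^{\delta t}(1+O(\delta e^{-2t}))$. The growing exponentials cancel, and the decaying ones differ by at most $2\delta te^{-t/8}$. Thus both $\Delta_*$ and $\kappa_*$ equal $\epsilon_*+O(\delta te^{-t/8})$. So there is an absolute $t_1\ge1$ such that $\Delta_*\ge\delta/4$ and $|\kappa_*|\le2\delta$ for $t\ge t_1$.

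Both functions are real-analytic in $(\delta,t)\in\mathbb R^2$, are even in $t$, and vanish when $\delta=0$ or $t=0$. Their quotients by $\delta t^2$ thus extend continuously. At $\delta=0$, the quotient for $\Delta_*$ is $f(t)/t^2$, where
\[
f(t)=t\sinh t-\cosh t\,\ln\cosh t-(\cosh t-1)\ln2 .
\]
We have $f(0)=f'(0)=0$ and $f''(0)=1-\ln2>0$. For $t>0$,
\[
\frac{f'(t)}{\sinh t}=\frac{2t}{e^{2t}-1}-\ln(1+e^{-2t})\ge e^{-2t}-\ln(1+e^{-2t})>0 .
\]
Hence $f(t)/t^2$ has a positive minimum on $[0,t_1]$. Compactness and the estimate for $t\ge t_1$ give $\Delta_*\ge c\delta\ell^2$ and $|\kappa_*|\le C\delta\ell^2$ for all $t\ge0$ and all small $\delta$.

Finally, with $u=(1+\delta)t$,
\[
\Delta=\Delta_*+(\epsilon_*-\epsilon)(\cosh u-1),\qquad\kappa=\kappa_*+(\epsilon_*-\epsilon)\big(\cosh\tfrac u2-1\big).
\]
Here $0\le\epsilon_*-\epsilon\le\delta$, and $(\cosh\frac u2-1)^2=\frac12\tanh^2(\frac u4)(\cosh u-1)\le\ell^2(\cosh u-1)$. This proves \eqref{eq:est}.

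\medskip
\noindent\textbf{Step 7: Proof of \eqref{eq:scalar}.} If $t=0$, then $\kappa=\Delta=0$ and $\xi,\xi'\ge0$, so $T\ge(Z^2+Z'^2)/2\ge S^2$.

Suppose $t\ge\delta^{-1/2}$, so that $\ell=1$. By \eqref{eq:W}, $|Z'|\le3ab^{p/2-1}\le3e^{-t/8}\le\delta$. By \eqref{eq:psi}, $T\ge Z^2/2$. Then \eqref{eq:est} gives
\[
(\kappa+S)^2\le4\kappa^2+Z'^2+\tfrac12Z^2\le C\delta\Delta+T\le\Delta+T .
\]

Suppose now $0<t<\delta^{-1/2}$. Then $\delta t\le\sqrt\delta\,\ell$ and $\ln m\le\delta t\ell\le\sqrt\delta\,\ell^2$. Put $\zeta=(1-\epsilon)(a-b)/m$, so that $0\le\zeta\le C\sqrt\delta\,\ell$. By \eqref{eq:W}, we can write $\xi=\zeta+v$ and $\xi'=-\zeta+v'$ with $v,v'\ge0$. By \eqref{eq:psi},
\[
T\ge\tfrac12(\rho Z^2+\rho'Z'^2)+\tfrac14(vZ^2+v'Z'^2),
\]
where $\rho=\frac am(1+(1-\delta)\zeta)$ and $\rho'=\frac bm(1-(1-\delta)\zeta)$. These satisfy
\[
\frac{\rho+\rho'}2\ge\frac1m\ge1-\sqrt\delta\,\ell^2,\qquad|\rho-\rho'|\le C\sqrt\delta\,\ell .
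\]
With $J=(Z-Z')/2$, we have $\frac12(\rho Z^2+\rho'Z'^2)=\frac{\rho+\rho'}2(S^2+J^2)+(\rho-\rho')SJ$. Using $2\ell|SJ|\le\ell^2S^2+J^2$, we obtain
\[
T\ge(1-C\sqrt\delta\,\ell^2)S^2+\Theta,\qquad\Theta:=\tfrac12J^2+\tfrac14(vZ^2+v'Z'^2).
\]

We claim that $\Theta\ge\ell^2S^2/800$. This is clear if $|J|\ge\ell|S|/20$. Otherwise $Z/S$ and $Z'/S$ lie within $\ell/20$ of $1$, so $Z^2,Z'^2\ge0.9\,S^2$ and $\ln(Z/Z')\le\ell/9$. If both $v,v'\le\ell/10$, then $|\xi|,|\xi'|\le\ell/5$ and
\[
\ln\frac Z{Z'}=(1-\delta)t+\ln\frac{1-\xi}{1-\xi'}\ge\frac34\ell-\frac12\ell>\frac\ell9,
\]
a contradiction. So $\max\{v,v'\}>\ell/10$, and the claim follows.

Hence $T\ge(1+\ell^2/1000)S^2$ for small $\delta$. By \eqref{eq:est},
\[
(\kappa+S)^2\le\Big(1+\frac{\ell^2}{1000}\Big)S^2+\Big(1+\frac{1000}{\ell^2}\Big)\kappa^2\le T+C\delta\Delta\le T+\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

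\begin{proof}
\textbf{Step 1: Upper bounds on $A_{p,d}$.} The upper bound in (b) was shown in Step~1 of the preceding proof. For (c), put $c_p=p(p-1)/2$ and let $Y$ be uniform on $\{-1,1\}^d\subset\ell_1^d$. By symmetry $R=d^p$. Also $D$ has the law of $d(1+S)$, where $S$ is the average of $d$ independent signs.

For $1\le p\le2$, the coefficients $\binom p{2j}$, $j\ge0$, are nonnegative and sum to $2^{p-1}\le p\le1+2c_p$. Since $\E S^2=1/d$ and $\E S^{2j}\le3/d^2$ for $j\ge2$,
\[
V/R=\E(1+S)^p\le1+c_p/d+3c_p/d^2 .
\]

\medskip
\noindent\textbf{Step 2: An extremal law.} Taking $Y'$ as the center shows $V\ge R$, which settles $p=1$. Let $p>1$. Both claimed lower bounds are at most $2$, so we may assume $V<2R$. By approximating the norm within a factor arbitrarily close to $1$, we may also assume that it is strictly convex and differentiable away from $0$.

Keep $\Omega$ fixed, and let $\nu$ range over the laws on the support of $Y$ that are not point masses. For every support point $y_0$,
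\[
V(\nu)\ge2\nu(y_0)\int\|y-y_0\|^p\,d\nu(y)\ge2\nu(y_0)R(\nu).
\]
Thus $V(\nu)/R(\nu)$ has lower limit at least $2$ at the point masses, and attains its minimum $\alpha\in[1,2)$. It suffices to bound $\alpha$ from below. Replace the law of $Y$ by a minimizer. By strict convexity its optimal center in $\Omega$ is unique. Translate and scale so that this center is $0$ and $R=\E a^p=1$.

By uniqueness and compactness, the optimal center depends continuously on $\nu$. Hence the derivative of $R(\nu)$ with respect to the weight of $y$ is $\|y\|^p$. The Lagrange condition says that $2\E[D^p\mid Y']-\alpha b^p$ is constant on the support, and its mean is $\alpha$. Therefore
\begin{equation}\label{eq:lagrange}
\E[D^p\mid Y']=\tfrac\alpha2(1+b^p).
\end{equation}
The left-hand side is at least $R=1$ because $Y'\in\Omega$. Consequently
\[
a,b\ge a_0:=(2/\alpha-1)^{1/p}>0 .
\]

Differentiating the error as the center moves from $0$ towards $Y'$ gives $\E[a^{p-1}bs\mid Y']\le0$. Put $\Psi(x)=|1-x|^p-1+px$. Then $D^p\ge|W|^p=a^p-pa^{p-1}bs+a^p\Psi(bs/a)$, and \eqref{eq:lagrange} yields
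\begin{equation}\label{eq:column}
\E[a^p\Psi(bs/a)\mid Y']\le\tfrac\alpha2(1+b^p)-1 .
\end{equation}

\medskip
\noindent\textbf{Step 3: The case $p\ge2$.} Bernoulli's inequality applied to $(1-2x+x^2)^{p/2}$ gives $\Psi(x)\ge px^2/2$. Divide \eqref{eq:column} by $b^p$ and take expectations. Since $\E b^{-p}\ge1$ by Jensen's inequality,
\[
\frac p2\,\E\big[(a/b)^{p-2}s^2\big]\le\frac\alpha2-\Big(1-\frac\alpha2\Big)\E b^{-p}\le\alpha-1 .
\]
The kernel $(a/b)^{p/2-1}s$ has rank at most $d$ and unit diagonal. Its mean square is at least that of its symmetric part, which is at least $1/d$ by Lemma~\ref{lem:rank}. Hence $\alpha\ge1+p/(2d)$.

\medskip
\noindent\textbf{Step 4: The case $1<p<2$.} Let $\lambda=(2-p)/3$ and $\chi(x)=x^2+\lambda x^3$. The fourth derivative of $\Psi$ is positive on $(-1,1)$, so Taylor's formula gives $\Psi\ge c_p\chi$ on $[-1,1]$. The function $\Psi$ is convex with its minimum at $0$, and $\chi(\tau s)\ge\tau^3\chi(s)$ for $0\le\tau\le1$. Hence
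\[
a^p\Psi(bs/a)\ge a^p\Psi(a_0s/a)\ge c_p\,a_0^3\,a^{p-3}\chi(s).
\]

Multiply \eqref{eq:column} by $b^{p-3}$ and take expectations. As $b^{p-3}$ is decreasing in $b$ and $b^p$ is increasing, their covariance is nonpositive. Therefore
\[
c_p\,a_0^3\,\E\big[(ab)^{p-3}\chi(s)\big]\le(\alpha-1)\,\E a^{p-3}.
\]
The function $\chi$ is convex on $[-1,1]$. By symmetry and Lemma~\ref{lem:cubic} with $\sigma=(s+s')/2$,
\[
\E\big[(ab)^{p-3}\chi(s)\big]\ge\E\big[(ab)^{p-3}\chi(\sigma)\big]\ge\frac{(\E a^{p-3})^2}d .
\]
Jensen's inequality gives $\E a^{p-3}\ge1$, so $\alpha-1\ge c_pa_0^3/d$. Finally,
\[
a_0^3\ge1+\tfrac3p(a_0^p-1)\ge1-\tfrac6p(\alpha-1).
\]
It follows that $\alpha-1\ge c_p/(d+3(p-1))\ge c_p/(d+3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(d)}

\begin{proof}
Translate the given center $z$ to $0$ and put $\gamma=2^{-d}\le1/2$. We bound $V$ in terms of $\E a^p$.

\medskip
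\noindent\textbf{Step 1: An overlap kernel.} Let $U$ be the closed unit ball of $\mathcal E$. For unit vectors $v,v'$, set
\[
g(v,v')=\frac{\operatorname{vol}\big((v+U)\cap(v'+U)\big)}{\operatorname{vol}(U)}\in[0,1].
\]
Under the uniform law on $2U$, the indicator of $v+U$ has mean $\gamma$. The covariance of two such indicators is $\gamma(g-\gamma)$. Hence $g-\gamma$ is positive semidefinite.

For $v\ne v'$, a line parallel to $v-v'$ meets $v+U$ in a segment of norm length $l\le2$. It meets $(v+U)\cap(v'+U)$ in a segment of length $(l-\|v-v'\|)_+\le l\,(1-\|v-v'\|/2)$. By Fubini's theorem, $\|v-v'\|\le2(1-g)$, and this also holds for $v=v'$.

Write $Y=av$ and $Y'=bv'$, using a fixed unit vector for the point $0$. If $a\ge b$, then
\[
D\le(a-b)+b\|v-v'\|\le(1-g)(a+b)+g\,|a-b|,
\]
and the final bound is symmetric in $a,b$. By convexity,
\begin{equation}\label{eq:overlap}
D^p\le(a+b)^p-gH,\qquad H:=(a+b)^p-|a-b|^p .
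\end{equation}

\medskip
\noindent\textbf{Step 2: The case $p\ge2$.} Superadditivity of $x\mapsto x^{p/2}$ gives $H\ge2^p(ab)^{p/2}$. Since $g\ge0$ and $g-\gamma$ is positive semidefinite, $\E[gH]\ge2^p\gamma\,\E(ab)^{p/2}$. Also
\[
\Big(\frac{a+b}2\Big)^p\le\Big(\frac{a^{p/2}+b^{p/2}}2\Big)^2=\frac{P+(ab)^{p/2}}2\le(1-\gamma)P+\gamma(ab)^{p/2}.
\]
Together with \eqref{eq:overlap}, this gives $V\le2^p(1-\gamma)\E a^p$.

\medskip
\noindent\textbf{Step 3: The case $1\le p<2$.} There is $C_p>0$ with $|x|^p=C_p\int_0^\infty(1-\cos\tau x)\,\tau^{-1-p}\,d\tau$. Hence
\[
H=2C_p\int_0^\infty\sin(\tau a)\sin(\tau b)\,\tau^{-1-p}\,d\tau
\]
is positive semidefinite, and so $\E[(g-\gamma)H]\ge0$. By \eqref{eq:overlap},
\begin{equation}\label{eq:radial}
V\le(1-\gamma)\,\E(a+b)^p+\gamma\,\E|a-b|^p .
\end{equation}

Consider the map $(a,b)\mapsto(a+b,a-b)$ from $\ell_p^2$ to $\ell_p^2$ with weights $(1-\gamma,\gamma)$. Over the complex numbers, its norm is at most $1$ for $p=1$ and at most $\sqrt{2(1-\gamma)}$ for $p=2$. The Riesz--Thorin theorem gives
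\[
(1-\gamma)(a+b)^p+\gamma|a-b|^p\le\big(2(1-\gamma)\big)^{p-1}(a^p+b^p),
\]
which proves the inequality in \eqref{eq:B}.

\medskip
\noindent\textbf{Step 4: Sharpness.} In $\ell_\infty^d$, let $Y=av$, where $v$ is uniform on $\{-1,1\}^d$ and independent of $a\ge0$. The law is symmetric, so $0$ is an optimal center. We have $D=|a-b|$ when $v=v'$, which has probability $\gamma$, and $D=a+b$ otherwise. Thus \eqref{eq:radial} is an equality for every law of $a$ and every $p$. This proves \eqref{eq:B}. Taking $a=1$ proves sharpness for $p\ge2$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:rmse} and \ref{cor:gap}}

\begin{proof}
Corollary~\ref{cor:rmse} is the case $p=2$ of Theorem~\ref{thm:main}(a),(d).

For Corollary~\ref{cor:gap}, we have shown for finitely supported laws that
\[
\E\|Y-Y'\|^p\le B_{p,d}\,\E\|Y-z\|^p,\qquad\E\|Y-\E Y\|^2\le\frac d{d+1}\,\E\|Y-Y'\|^2 .
\]
Approximation by simple functions extends these inequalities to all laws with finite $p$-th and second moments, respectively. Apply them to the conditional law of $Y$ given $X$, with $z=\phi(X)$, and integrate.
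\end{proof}

\end{document}
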